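\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\W}{\mathbf W}
\newcommand{\mF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Functional CLTs in Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how fast a fully connected network with Gaussian parameters, fixed depth and width $n$ approaches its infinite width limit as a random function. For smooth non-linearities, Favaro, Hanin, Marinucci, Nourdin and Peccati obtained the rate $n^{-1/8}$ in the Wasserstein distances associated with Sobolev and supremum norms, and $n^{-1/2}$ in the $d_2$ distance. We improve these rates to $n^{-1/2+\eps}$ and $n^{-1+\eps}$, and prove that both exponents are optimal. In the Wasserstein bound even the $\eps$ is necessary. For ReLU networks of any depth and effective input dimension $d\ge4$, we show that the Wasserstein distance in $L^2$ has exact order $n^{-3/(2d)}$. In particular, no dimension-free exponent holds for ReLU.
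\end{abstract}
\maketitle

\section{Introduction}

{\bf Neural networks with random parameters} are the starting point of gradient-based training and the priors of Bayesian deep learning. When they are wide, they are commonly replaced by Gaussian processes. This article measures the error made in that replacement when all inputs are considered at once.

\begin{definition}[Random Network]\label{d:net}
Let $L,n_0,\dots,n_{L+1}\ge1$ be integers, let $C_b\ge0$, $C_W>0$, and let $\sigma:\R\to\R$. The {\bf random network} with these parameters is given, for $x\in\R^{n_0}$, by
\[
z^{(1)}(x)=W^{(1)}x+b^{(1)},\qquad z^{(\ell+1)}(x)=W^{(\ell+1)}\sigma\big(z^{(\ell)}(x)\big)+b^{(\ell+1)},\quad 1\le\ell\le L.
\]
Here $z^{(\ell)}(x)\in\R^{n_\ell}$, $\sigma$ acts entrywise, and the variables $W^{(\ell)}_{ij}\sim\mathcal N(0,C_W/n_{\ell-1})$ and $b^{(\ell)}_i\sim\mathcal N(0,C_b)$ are independent.
\end{definition}

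Let $\Gamma^{(\ell)}$ be the real centered Gaussian field with covariance $K^{(\ell)}$, where
\[
K^{(1)}(x,y)=C_b+\frac{C_W}{n_0}\,x\cdot y,\qquad K^{(\ell+1)}(x,y)=C_b+C_W\E\big[\sigma(\Gamma^{(\ell)}(x))\,\sigma(\Gamma^{(\ell)}(y))\big].
\]
As $n:=\min\{n_1,\dots,n_L\}$ tends to infinity, the output $z:=z^{(L+1)}$ converges in law to a vector $\Gamma$ of $n_{L+1}$ independent copies of $\Gamma^{(L+1)}$ \cite{Neal,Han1}. On a finite set of inputs with non-degenerate limiting covariance, the optimal rate is $n^{-1}$ \cite{FHMNP,Tre,CP}. For the whole field, the functional theorems of Favaro, Hanin, Marinucci, Nourdin and Peccati \cite[Theorems 3.12 and 3.16]{FHMNP} give the Wasserstein rate $n^{-1/8}$. The gap between these rates suggests the following.
\begin{center}
{\bf Question:} What is the true rate at which $z$ approaches $\Gamma$ in function space?
\end{center}

\subsection{Informal Overview of Results}
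All statements hold at every fixed depth, and none needs a non-degeneracy assumption.
\begin{enumerate}
\item {\bf Upper bounds.} For smooth $\sigma$, the Wasserstein distance between $z$ and $\Gamma$ is $O(n^{-1/2+\eps})$ in every Sobolev norm and every $C^k$ norm, and the $d_2$ distance is $O(n^{-1+\eps})$. Finitely differentiable $\sigma$ are also treated. See Theorem \ref{t:upper}.
\item {\bf Optimality.} There are smooth $\sigma$ for which the Wasserstein distance, already in $L^2$, is not $O(n^{-1/2})$. Thus the finite-dimensional rate $n^{-1}$ does not extend to function space. The $d_2$ distance is at least of order $n^{-1}$ for every non-constant smooth $\sigma$. See Theorem \ref{t:lower}.
\item {\bf ReLU networks.} Let $d=n_0$ if $C_b>0$ and $d=n_0-1$ if $C_b=0$. For equal widths the Wasserstein distance in $L^2$ is at least $cn^{-3/(2d)}$. This is its exact order for $d\ge4$, and the exponent is also exact for $d=3$. See Theorem \ref{t:relu}.
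\end{enumerate}

The proofs rest on two ideas.
\begin{itemize}
\item We bound the distance between the square roots of a covariance operator and of its sample version without any lower bound on the spectrum (Proposition \ref{p:sample}). The moments of the {\bf ridge leverage scores} that this requires are obtained by restricting the covariance to the event on which the score is large.
\item We show that one neuron of the first layer leaves a trace of size $n^{-1/2}$ in the output, whatever the depth (Lemma \ref{l:survive}). A test function that responds only to rare neurons then separates $z$ from $\Gamma$.
\end{itemize}

\subsection{Outline for Remainder of Article}
Definitions are collected in \S\ref{s:def} and the theorems are stated in \S\ref{s:res}. Earlier work, and what we borrow from it, is the subject of \S\ref{s:rel}. The tools are developed in \S\ref{s:prep} and assembled in \S\ref{s:pf}.

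\section{Assumptions and Definitions}\label{s:def}

\begin{definition}[Order of a Non-linearity]
Let $r\ge1$ be an integer. We call $\sigma$ {\bf of order $r$} if $\sigma\in C^{r-1}(\R)$, $\sigma^{(r-1)}$ is locally Lipschitz, and $|\sigma^{(r)}|$ is bounded almost everywhere by a polynomial. We call $\sigma$ {\bf smooth} if it is of order $r$ for all $r$.
\end{definition}

This class contains that of \cite[Definition 2.1]{FHMNP}. For instance, $\tanh$ and GeLU are smooth, and ReLU is of order $1$.

We fix an open ball $\U\subset\R^{n_0}$. For an integer $q\ge0$, $H^q$ is the Sobolev space of functions on $\U$ whose derivatives up to order $q$ are square integrable. On a Hilbert space, $f\otimes f$ is the operator $g\mapsto\ip fg f$. We identify a covariance kernel with the corresponding covariance operator on $H^q$. Writing $\mathbf 1$ for the constant function, we have
\[
K^{(\ell+1)}=C_b\mathbf 1\otimes\mathbf 1+C_W\E\big[\sigma(\Gamma^{(\ell)})\otimes\sigma(\Gamma^{(\ell)})\big].
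\]
Let $\mF^{(\ell)}$ be generated by the parameters of the first $\ell$ layers. By Definition \ref{d:net}, given $\mF^{(\ell)}$ the components of $z^{(\ell+1)}$ are independent centered Gaussian fields with covariance
\[
\Sigma^{(\ell)}:=C_b\mathbf 1\otimes\mathbf 1+\frac{C_W}{n_\ell}\sum_{j=1}^{n_\ell}\sigma(z^{(\ell)}_j)\otimes\sigma(z_j^{(\ell)}),\qquad \Sigma^{(0)}:=K^{(1)}.
\]

\section{Main Results}\label{s:res}

\subsection{Notation and Setting for Main Results}
We use the distances of \cite{FHMNP}. With infima taken over all couplings of $z$ and $\Gamma$, the {\bf Wasserstein distances} are
\[
\W_{p;q}(z,\Gamma):=\inf\big(\E\|z-\Gamma\|_{H^q}^p\big)^{1/p},\qquad \W_{\infty;k}(z,\Gamma):=\inf\big(\E\|z-\Gamma\|^2_{C^k(\bar\U)}\big)^{1/2}.
\]
Up to constants, the smallest of them is $\W_{1;0}$. The {\bf $d_2$ distance} in $H^q$ is the supremum of $|\E g(z)-\E g(\Gamma)|$ over twice Fr\'echet differentiable $g:(H^q)^{n_{L+1}}\to\R$ with $\sup_f\|\nabla^2g(f)\|_{HS}\le1$.

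The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\sigma,\U,L,n_0,n_{L+1},C_b,C_W$ and on the exponents in the statement at hand, but never on $n_1,\dots,n_L$.

\subsection{Upper bounds}

\begin{thm}\label{t:upper}
Let $\sigma$ be of order $r$, let $0\le q\le r-1$, and let $\eps>0$. The following hold for all widths.
\begin{enumerate}
\item[\bf(1)] With $\gamma:=\min\{\frac12,\frac{r-q}{n_0}\}$,
\[
\W_{2;q}(z,\Gamma)\le Cn^{-\gamma+\eps}.
\]
\item[\bf(2)] If $k\ge0$ and $r\ge k+n_0+1$, then
\[
\W_{\infty;k}(z,\Gamma)\le Cn^{-1/2+\eps}.
\]
\item[\bf(3)] If $\sigma$ is smooth, then in every $H^q$
\[
d_2(z,\Gamma)\le Cn^{-1+\eps}.
\]
\end{enumerate}
\end{thm}

The proof is in \S\ref{s:pfupper}. For smooth $\sigma$ we may take $\gamma=1/2$ for every $q$. The exponents $1/2$, $1/2$, $1$ then replace the exponents $1/8$, $1/8$, $1/2$ of Theorems 3.12(2), 3.16 and 3.12(1) of \cite{FHMNP}, respectively.

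\subsection{Lower bounds for smooth non-linearities}

\begin{thm}\label{t:lower}
Fix $L,n_0,n_{L+1},C_b,C_W$ and $\U$, and take $n_1=\dots=n_L=n$.
\begin{enumerate}
\item[\bf(1)] For every $A>0$ there is a smooth $\sigma$ such that, for infinitely many $n$,
\[
\W_{1;0}(z,\Gamma)\ge(\log n)^An^{-1/2}.
\]
\item[\bf(2)] For every non-constant smooth $\sigma$, and in every $H^q$, one has $d_2(z,\Gamma)\ge cn^{-1}$ for all large $n$.
\end{enumerate}
\end{thm}

The proof is in \S\ref{s:pflower}. Point {\bf(1)} concerns the class of smooth non-linearities as a whole. It does not exclude a faster rate for a particular member, such as $\tanh$.

\subsection{ReLU networks}
Define the {\bf effective input dimension} by $d:=n_0$ if $C_b>0$ and $d:=n_0-1$ if $C_b=0$. One dimension is lost in the second case because a ReLU network without biases is positively homogeneous.

\begin{thm}\label{t:relu}
Let $\sigma(t)=\max\{t,\nu t\}$ with $0\le\nu<1$. If $d\ge4$, then for all widths
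\[
c\,n_1^{-3/(2d)}\le\W_{1;0}(z,\Gamma)\le\W_{2;0}(z,\Gamma)\le C\,n^{-3/(2d)}.
\]
If $1\le d\le3$, the lower bound still holds, and $\W_{2;0}(z,\Gamma)\le Cn^{-1/2+\eps}$ for every $\eps>0$.
\end{thm}

The proof is in \S\ref{s:pfrelu}. Some comments are in order.
\begin{itemize}
\item[(a)] For $d\ge4$ and proportional widths, the two bounds agree up to a constant. Widening the later layers cannot improve the rate, since the lower bound involves only $n_1$.
\item[(b)] When $C_b=0$, homogeneity makes the $L^2$ norms on the unit ball and on the sphere $\mathbb S^{n_0-1}$ proportional. So the theorem also holds on the sphere.
\item[(c)] Example 3.15 of \cite{FHMNP} asserts the rate $n^{-1/8}$ for ReLU on $\mathbb S^{n_0-1}$, for all $n_0$. By (b), this fails for $C_b=0$ and $n_0\ge14$. The example relies on summability of the square roots of the eigenvalues of $K^{(L+1)}$. The eigenvalue of degree $k$ is of order $k^{-n_0-2}$ (at least for even $k$) \cite{BB}, but it has multiplicity of order $k^{n_0-2}$. The sum is therefore finite only for $n_0\le3$.
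\item[(d)] We do not determine the exact exponent for $d=1,2$. Our lower bound applies in the supremum norm too, but we prove no matching upper bound there.
\end{itemize}

\section{Related Work}\label{s:rel}

For finitely many inputs, Basteri and Trevisan \cite{BT} proved the Wasserstein rate $n^{-1/2}$. Under non-degeneracy, the rate $n^{-1}$ was obtained in \cite{FHMNP} in dimension one, and by Trevisan \cite{Tre} and Celli and Peccati \cite{CP} in any finite dimension. Non-Gaussian weights are treated in \cite{Cel,GKR}. The constants in these results depend on the set of inputs.

Most functional results concern $L=1$. On the sphere, Eldan, Mikulincer and Schramm \cite{EMS} gave the first Wasserstein rates, and Cammarota, Marinucci, Salvi and Vigogna \cite{CMSV} gave rates in $d_2$. For a slightly different law of the weights, Klukowski \cite{Klu} obtained $n^{-1/2}$ for polynomials, the same rate up to logarithms for the error function, and $n^{-3/(4n_0-2)}$ for ReLU. The last rate should be compared with our $n^{-3/(2n_0-2)}$. Recently, Wiederhold, Ayday and Ghoshdastidar \cite{WAG} reached $n^{-1/2}$ in the supremum norm on compact sets, for $L=1$ and polynomial $\sigma$. Wasserstein bounds for sums of independent Hilbert-valued vectors, such as the fourth moment bounds of \cite{FSWW}, also bear on the case $L=1$.

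For deep networks, the supremum norm bounds of \cite{BGRS} do not cover proportional widths. To our knowledge, $n^{-1/8}$ has remained the best Wasserstein rate for smooth $\sigma$; see also \cite[Table 1]{WAG}. We know of no earlier functional lower bound beyond the order $n^{-1}$ that comes from a single input \cite[Theorem 3.3]{FHMNP}.

The closest precedent for Proposition \ref{p:sample} is due to Guth, M\'enard, Rochette and Mallat \cite[Theorem 1]{GMRM}. For random features with eigenvalues $O(m^{-1-2a})$, they bound the mean squared Bures--Wasserstein error of the sample covariance by $Cn^{-a/(4a+1)}$. We assume more moments and obtain $Cn^{-2a}$ for $a<1/2$.

Several ingredients below are borrowed. The induction over layers follows \cite{BT}. Coupling through square roots, followed by Sobolev embedding, comes from \cite{DNPR,FHMNP}, and cosine test functions are used for lower bounds in \cite{FHMNP}. Lemma \ref{l:chi} is a form of the inequality between the Bures distance and the Bures $\chi^2$-divergence known in quantum information (see e.g.\ \cite{BOW}). Lemma \ref{l:bias} is essentially due to Hanin \cite{Han2}. Leverage scores are standard in the study of random features \cite{Bach}. Lemma \ref{l:relu} is a probabilistic endpoint counterpart of the fact that $f\mapsto|f|$ preserves Sobolev regularity below $3/2$ \cite{BM}. The test functions of \S\ref{s:pfrelu} are localized ridgelets \cite{Can}.

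\section{Preparatory results}\label{s:prep}

Throughout, $\|\cdot\|_p$ denotes the norm of $L^p(\PP)$.

\subsection{Square roots of covariance operators}
Let $H$ be a separable Hilbert space with an orthonormal basis $(f_i)$. For positive trace-class operators $A,B$ on $H$, put
\[
\rho(A,B):=\|\sqrt A-\sqrt B\|_{HS}.
\]
If $\xi=(\xi_i)$ is a standard Gaussian sequence, then $\sqrt A\xi:=\sum_i\xi_i\sqrt Af_i$ is centered Gaussian with covariance $A$, and
\begin{equation}\label{e:couple}
\E\|\sqrt A\xi-\sqrt B\xi\|^2=\rho(A,B)^2.
\end{equation}
The {\bf Araki--Yamagami inequality} \cite{AY} states that, for Hilbert--Schmidt operators $X,Y$ from a Hilbert space to $H$,
\begin{equation}\label{e:AY}
\rho(XX^*,YY^*)^2\le2\|X-Y\|_{HS}^2.
\end{equation}
Let $M$ be positive and trace-class, $P$ an orthogonal projection, and $\varphi,\varphi'$ square integrable random elements of $H$. Then
\begin{align}
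\rho(M+A,M+B)^2&\le2\rho(A,B)^2,\label{e:r1}\\
\rho(A,PAP)^2&\le2\Tr((I-P)A),\label{e:r2}\\
\rho\big(M+\E[\varphi\otimes\varphi],M+\E[\varphi'\otimes\varphi']\big)^2&\le2\E\|\varphi-\varphi'\|^2.\label{e:r3}
\end{align}
For \eqref{e:r1}, apply \eqref{e:AY} to $X(f,g)=\sqrt Mf+\sqrt Ag$ and its analogue for $B$. For \eqref{e:r2}, take $X=\sqrt A$ and $Y=P\sqrt A$. For \eqref{e:r3}, take $X(f,g)=\sqrt Mf+\E[g\varphi]$ on $H\oplus L^2(\PP)$ and its analogue for $\varphi'$.

\begin{lemma}\label{l:chi}
Let $A$ be a positive semi-definite matrix and let $B=\mathrm{diag}(\lambda_i)$ with all $\lambda_i>0$. Then
\[
\rho(A,B)^2\le4\sum_{i,j}\frac{(A-B)_{ij}^2}{\lambda_i+\lambda_j}.
\]
\end{lemma}

\begin{proof}
The matrix $T=B^{-1/2}(B^{1/2}AB^{1/2})^{1/2}B^{-1/2}\ge0$ satisfies $TBT=A$. Put $\delta^2=\Tr(B(T-I)^2)$ and $F=(T-I)(T+I)^{-1}$. By Cauchy--Schwarz,
\[
\delta^2=\Tr((A-B)F)\le\Big(\sum_{i,j}\frac{2(A-B)_{ij}^2}{\lambda_i+\lambda_j}\Big)^{1/2}\Big(\sum_{i,j}\frac{\lambda_i+\lambda_j}2F_{ij}^2\Big)^{1/2}.
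\]
The last factor equals $\Tr(BF^2)^{1/2}$, which is at most $\delta$ because $F^2\le(T-I)^2$. Finally, \eqref{e:AY} with $X=T\sqrt B$ and $Y=\sqrt B$ gives $\rho(A,B)^2\le2\delta^2$.
\end{proof}

\subsection{Sample covariance operators}

\begin{definition}
Let $a>0$. A random element $\varphi$ of $H$ has {\bf approximation rate $a$} if there are deterministic subspaces $V_m\subset H$, $m\ge1$, with $\dim V_m<m$ and
\[
\sup_{m\ge1}m^a\|\dist(\varphi,V_m)\|_p<\infty\qquad\text{for every }p<\infty.
\]
\end{definition}

Since $V_1=\{0\}$, the norm of such a $\varphi$ has all moments. Rate $a$ implies every smaller rate.

\begin{prop}\label{p:sample}
Let $\varphi$ have approximation rate $a\in(0,\frac12)$. Let $K=\E[\varphi\otimes\varphi]$ and $S_N=\frac1N\sum_{j=1}^N\varphi_j\otimes\varphi_j$, where the $\varphi_j$ are independent copies of $\varphi$. There is a constant $C$ such that
\[
\E\rho(S_N,K)^2\le CN^{-2a}\qquad\text{for all }N\ge1.
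\]
\end{prop}

\begin{proof}
Put $\beta=1/(2a+1)\in(\frac12,1)$. Fix $p$ so large that $\omega:=1-2/p$ satisfies $\omega\beta>\frac12$. After scaling $\varphi$, we may assume $\|\dist(\varphi,V_m)\|_p\le m^{-a}$ for all $m$. For $t>0$ define the ridge leverage score
\[
\Lambda_t:=\ip{\varphi}{(K+t)^{-1}\varphi}.
\]

\emph{Step 1: moments of $\Lambda_t$.} Let $E$ be an event of probability $\delta>0$. Let $K_E=\E[1_E\,\varphi\otimes\varphi]$, with eigenvalues $\lambda_1'\ge\lambda_2'\ge\cdots$. Since $K_E\le K$, we have $(K+t)^{-1}\le(K_E+t)^{-1}$. Hence, for every $m\ge1$,
\[
\E[1_E\Lambda_t]=\Tr\big(K_E(K+t)^{-1}\big)\le\sum_i\frac{\lambda_i'}{\lambda_i'+t}\le m-1+\frac1t\sum_{i\ge m}\lambda_i'.
\]
By Ky Fan's principle and H\"older's inequality,
\[
\sum_{i\ge m}\lambda_i'\le\E\big[1_E\dist(\varphi,V_m)^2\big]\le\delta^\omega m^{-2a}.
\]
The choice $m=\lceil(\delta^\omega/t)^\beta\rceil$ gives $\E[1_E\Lambda_t]\le2\delta^{\omega\beta}t^{-\beta}$. For $E=\{\Lambda_t>u\}$ the left side is at least $u\delta$, so
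\[
\PP(\Lambda_t>u)\le(2t^{-\beta}/u)^{1/(1-\omega\beta)}.
\]
The exponent exceeds $2$. Therefore
\begin{equation}\label{e:lev}
\E\Lambda_t\le\|\Lambda_t\|_2\le Ct^{-\beta}\qquad(t>0).
\end{equation}

\emph{Step 2: splitting the spectrum.} Let $(\lambda_i,f_i)$ be the eigenpairs of $K$. Fix $\tau>0$ and let $P$ project on the finitely many $f_i$ with $\lambda_i>\tau$. By \eqref{e:r2}, both $\E\rho(S_N,PS_NP)^2$ and $\rho(K,PKP)^2$ are at most
\[
2\sum_{\lambda_i\le\tau}\lambda_i\le4\tau\sum_i\frac{\lambda_i}{\lambda_i+\tau}=4\tau\,\E\Lambda_\tau\le C\tau^{1-\beta}.
\]
If $\lambda_i\ge\lambda_j>\tau$, then
\[
\frac1{\lambda_i+\lambda_j}\le\frac1{\lambda_i+\tau}\le\int_\tau^\infty\frac{dt}{(\lambda_i+t)(\lambda_j+t)}.
\]
Lemma \ref{l:chi} on the range of $P$, independence, and \eqref{e:lev} now give
\[
\E\rho(PS_NP,PKP)^2\le\frac4N\sum_{\lambda_i,\lambda_j>\tau}\frac{\E[\ip\varphi{f_i}^2\ip\varphi{f_j}^2]}{\lambda_i+\lambda_j}\le\frac4N\int_\tau^\infty\E\Lambda_t^2\,dt\le\frac{C\tau^{1-2\beta}}N.
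\]
For $\tau=N^{-(2a+1)}$, both $\tau^{1-\beta}$ and $\tau^{1-2\beta}/N$ equal $N^{-2a}$. The triangle inequality for $\rho$ concludes the proof.
\end{proof}

\subsection{Moment estimates and the induction over layers}
We write $|f|_q(x):=\sum_{|J|\le q}|D^Jf(x)|$.

\begin{lemma}\label{l:mom}
Let $\sigma$ be of order $r$, and let $f$ be one of $z_j^{(\ell)}$, $\sigma(z_j^{(\ell)})$, $\Gamma^{(\ell)}$, $\sigma(\Gamma^{(\ell)})$. Then $\E\int_\U|f|_r^p\le C_p$ for all $p<\infty$. Moreover, for $q<r$, $\sigma(\Gamma^{(\ell)})$ has approximation rate $(r-q)/n_0$ in $H^q$.
\end{lemma}

\begin{proof}
The moment bound is clear for the affine fields $z^{(1)}_j$ and $\Gamma^{(1)}$. If $|f|_r\in L^p(\U)$ for all $p<\infty$, then $f\in C^{r-1}(\bar\U)$. The chain and product rules for Sobolev functions then give $|\sigma(f)|_r\le C(1+|f|_r)^C$ almost everywhere. So the bound passes from $f$ to $\sigma(f)$.

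It follows that $K^{(\ell+1)}$ is trace-class on $H^r$. For $|J|\le r$ and almost every $x$, the variable $D^J\Gamma^{(\ell+1)}(x)$ is centered Gaussian with variance at most $C_b+C_W\E|D^J\sigma(\Gamma^{(\ell)})(x)|^2$. Given $\mF^{(\ell)}$, the same is true of $D^Jz_j^{(\ell+1)}(x)$, with the expectation replaced by the average over layer $\ell$. Jensen's inequality completes the induction.

For the last claim, extend functions in $H^r$ boundedly to periodic functions on a larger cube, and truncate the Fourier series at frequency $N$. This uses $O(N^{n_0})$ dimensions, and the error in $H^q$ is at most $CN^{q-r}\|f\|_{H^r}$.
\end{proof}

The quantity we propagate through the network is
\[
e_\ell:=\E\rho(\Sigma^{(\ell)},K^{(\ell+1)})^2,\qquad e_0=0,
\]
computed in $H^q$. Applying \eqref{e:couple} to each output component, conditionally on $\Sigma^{(L)}$, gives
\begin{equation}\label{e:We}
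\W_{2;q}(z,\Gamma)^2\le n_{L+1}e_L.
\end{equation}

\begin{lemma}\label{l:layer}
Let $1\le\ell\le L$, and suppose that $\sigma(\Gamma^{(\ell)})$ has approximation rate $a<\frac12$ in $H^q$. There is a coupling $(Z,G)$ of $z_1^{(\ell)}$ and $\Gamma^{(\ell)}$ such that
\[
\E\|Z-G\|_{H^q}^2=e_{\ell-1},\qquad e_\ell\le4C_W\E\|\sigma(Z)-\sigma(G)\|_{H^q}^2+Cn_\ell^{-2a}.
\]
\end{lemma}

\begin{proof}
Take standard Gaussian sequences $\xi^1,\dots,\xi^{n_\ell}$, independent of each other and of $\Sigma^{(\ell-1)}$. Set $Z_j=\sqrt{\Sigma^{(\ell-1)}}\,\xi^j$ and $G_j=\sqrt{K^{(\ell)}}\,\xi^j$. The vector $(Z_j)$ has the law of $z^{(\ell)}$, so we may build $\Sigma^{(\ell)}$ from it. The $G_j$ are independent copies of $\Gamma^{(\ell)}$; let $\widetilde\Sigma$ be built from them by the same formula.

By \eqref{e:r3}, applied to the uniform measure on $\{1,\dots,n_\ell\}$,
\[
\rho(\Sigma^{(\ell)},\widetilde\Sigma)^2\le\frac{2C_W}{n_\ell}\sum_j\|\sigma(Z_j)-\sigma(G_j)\|_{H^q}^2.
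\]
By \eqref{e:r1} and Proposition \ref{p:sample}, $\E\rho(\widetilde\Sigma,K^{(\ell+1)})^2\le Cn_\ell^{-2a}$. Take $(Z,G)=(Z_1,G_1)$.
\end{proof}

The next lemma is needed only for $d_2$. Compare \cite{Han2} and \cite[Theorem 5.1]{FHMNP}.

\begin{lemma}\label{l:bias}
If $\sigma$ is smooth, then in every $H^q$
\[
\|\E\Sigma^{(L)}-K^{(L+1)}\|_{HS}\le Cn^{-1},\qquad\E\|\Sigma^{(L)}-K^{(L+1)}\|_{HS}^4\le Cn^{-2}.
\]
\end{lemma}

\begin{proof}
Fix $x,y\in\U$. Let $S_\ell$ be the covariance matrix, given $\mF^{(\ell)}$, of the derivatives of order at most $q$ of $z_1^{(\ell+1)}$ at $x$ and $y$. Let $B_\ell$ be the corresponding matrix for $\Gamma^{(\ell+1)}$. There is a fixed matrix-valued function $f$, all of whose derivatives are polynomially bounded, such that $S_\ell$ is the average of $f$ over $n_\ell$ conditionally independent $\mathcal N(0,S_{\ell-1})$ vectors. Moreover $B_\ell=F(B_{\ell-1})$, where $F(S)$ is the mean of $f$ under $\mathcal N(0,S)$.

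By Gaussian interpolation, the derivative in $t$ of $F(B+t(S-B))$ is the mean of $\frac12\sum_{i,j}(S-B)_{ij}\partial_i\partial_jf$ under $\mathcal N(0,B+t(S-B))$. Using this twice, we obtain for $B$ in a bounded set
\[
|F(S)-F(B)-F'_B(S-B)|\le C(1+|S|)^C|S-B|^2,
\]
where the linear maps $F'_B$ are uniformly bounded. Start from $S_0=B_0$. The conditional Marcinkiewicz--Zygmund inequality and H\"older's inequality give, by induction, $\|S_\ell-B_\ell\|_p\le C_pn^{-1/2}$ for all $p$. Since $\E S_\ell=\E F(S_{\ell-1})$, it follows that
\[
|\E S_\ell-B_\ell|\le C|\E S_{\ell-1}-B_{\ell-1}|+Cn^{-1}.
\]
All constants are uniform in $x,y$. It remains to integrate, because a kernel $R$ has squared Hilbert--Schmidt norm $\sum_{|I|,|J|\le q}\iint(D_x^ID_y^JR)^2\,dx\,dy$ on $H^q$.
\end{proof}

\subsection{Regularity of the ReLU limit}
In this subsection $\sigma(t)=\max\{t,\nu t\}$ and $d\ge1$. An {\bf admissible cube} is the image of $Q=[-1,1]^d$ under an injective affine map into $\R^{n_0}$; if $C_b=0$, we require that its affine span avoid the origin. We identify such a cube with $Q$. In these coordinates a first-layer neuron is $y\mapsto w\cdot y+b$, where $(w,b)$ is a non-degenerate centered Gaussian vector in $\R^{d+1}$. Since $K^{(\ell+1)}(y,y)\ge\frac12C_WK^{(\ell)}(y,y)$, the variance of each $\Gamma^{(\ell)}$ is bounded away from zero on $Q$.

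\begin{lemma}\label{l:holder}
On an admissible cube, $G=\Gamma^{(\ell)}$ is continuously differentiable in mean square, and
\begin{equation}\label{e:holder}
\E|\nabla G(y)-\nabla G(y')|^2\le C|y-y'|.
\end{equation}
For every $\alpha\in(0,\frac12)$, the norm $\|G\|_{C^{1,\alpha}(Q)}$ has all moments.
\end{lemma}

\begin{proof}
The second claim follows from the first by Gaussianity and Kolmogorov's criterion. The first is trivial for $\ell=1$. Assume it for $G=\Gamma^{(\ell)}$. For each $y$ we have $G(y)\ne0$ almost surely. By dominated convergence, $\varphi=\sigma(G)$ then has mean square gradient $\sigma'(G)\nabla G$, and
\[
\E|\nabla\varphi(y)-\nabla\varphi(y')|^2\le2\E|\nabla G(y)-\nabla G(y')|^2+2\E\big[|\nabla G(y)|^21_{\{G(y)G(y')\le0\}}\big].
\]
Write $G(y)$ and $G(y')$ as linear forms in a standard planar Gaussian vector. The event above depends only on the direction of that vector. Its probability is $\vartheta/\pi$, where $\vartheta\le C|y-y'|$ is the angle between $G(y)$ and $G(y')$ in $L^2(\PP)$. Conditioning on the direction at most doubles the second moment of a jointly Gaussian centered variable. Hence the last term is at most $C|y-y'|$.

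Finally, $y\mapsto\Gamma^{(\ell+1)}(y)$ is the image of $y\mapsto(\sqrt{C_b},\sqrt{C_W}\varphi(y))\in\R\oplus L^2(\PP)$ under a linear isometry. It therefore inherits the claim.
\end{proof}

\begin{lemma}\label{l:relu}
The field $\sigma(\Gamma^{(\ell)})$ has approximation rate $3/(2d)$ in $L^2(\U)$.
\end{lemma}

\begin{proof}
Write $G=\Gamma^{(\ell)}$ and fix $p\ge2$. Divide an admissible cube $Q$ into $N^d$ congruent closed cells, of diameter $h=2\sqrt d/N$. Let $\mathcal A_N$ be the space of functions that are affine inside each cell; its dimension is $(d+1)N^d$. We will show that
\begin{equation}\label{e:cube}
\big\|\dist_{L^2(Q)}(\sigma(G),\mathcal A_N)\big\|_p\le Ch^{3/2}.
\end{equation}
This suffices. If $C_b>0$, take a cube containing $\U$. If $C_b=0$, then $G$ is positively homogeneous of degree one. In that case apply \eqref{e:cube} to the faces of $[-1,1]^{n_0}$ and extend the approximants homogeneously.

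\emph{Step 1: cells without zeros.} Let $G_N\in\mathcal A_N$ be, on each cell, the first order Taylor polynomial of $G$ at the center. By \eqref{e:holder} and Gaussianity, $\|G(y)-G_N(y)\|_p\le Ch^{3/2}$ for all $y$. On a cell where $G$ has no zero, $\sigma(G)$ equals $G$ or $\nu G$, and we approximate it by $G_N$ or $\nu G_N$. On the union $\mathcal Z$ of the other cells we approximate it by $0$. It remains to prove that $\|\int_{\mathcal Z}G^2\|_p\le Ch^3$.

\emph{Step 2: a pathwise bound.} Choose $\alpha$ with $2<1/\alpha<2+1/(4p)$. Put $M=1+\|G\|_{C^{1,\alpha}(Q)}$ and $u_j=2^{-j}M$ for $j\ge0$. Let $\mathcal Z_j$ be the union of those cells of $\mathcal Z$ on which $\max|\nabla G|\in(u_j/2,u_j]$. Then $|G|\le hu_j$ on $\mathcal Z_j$, and $G=0$ on $\mathcal Z\setminus\bigcup_j\mathcal Z_j$. Define
\[
E_j=\{y\in Q:|G(y)|\le2\sqrt d\,u_j\},\qquad\delta_j=(2^{-j}/8)^{1/\alpha}.
\]
Over distances at most $\delta_j$, the gradient $\nabla G$ changes by at most $u_j/8$. We claim that the volumes satisfy
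\begin{equation}\label{e:vol}
|\mathcal Z_j|\le C\frac h{\delta_j}|E_j|.
\end{equation}
If $h\ge\delta_j$, this holds because $\mathcal Z_j\subset E_j$.

If $h<\delta_j$, tile $Q$ by congruent cubes $R$ with diameter in $[\delta_j/2,\delta_j]$. Suppose $R$ meets $\mathcal Z_j$. Then there is a vector $v$ with $|v|\in(u_j/2,u_j]$ and $|\nabla G-v|\le u_j/4$ on $R$. The derivative of $G$ in the direction $v/|v|$ is thus at least $u_j/4$ on $R$. Each line in that direction meets $R\cap\{|G|\le hu_j\}$ in length at most $8h$, so $|R\cap\mathcal Z_j|\le C(h/\delta_j)|R|$. Also $|G|\le hu_j+\frac54\delta_ju_j$ on $R$, so $R\subset E_j$. Summing over these $R$ proves \eqref{e:vol}. Consequently
\begin{equation}\label{e:path}
\int_{\mathcal Z}G^2\le\sum_jh^2u_j^2|\mathcal Z_j|\le Ch^3M^2\sum_{j\ge0}2^{j(1/\alpha-2)}|E_j|.
\end{equation}

\emph{Step 3: moments.} The densities of the $G(y)$ are uniformly bounded, so
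\[
\E|E_j|\le C\,\PP(M>2^{j/2})+C2^{-j/2}\le C2^{-j/2}.
\]
Since $|E_j|\le2^d$, the norm of $|E_j|$ in $L^{2p}(\PP)$ is at most $C2^{-j/(4p)}$. By the choice of $\alpha$, the series in \eqref{e:path} converges in $L^{2p}(\PP)$, and it does not depend on $N$. As $M^2\in L^{2p}(\PP)$, Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{The trace left by a single neuron}
For a compactly supported finite signed measure $\mu$ on $\R^{n_0}$, write $\mu(f)=\int f\,d\mu$.

\begin{lemma}\label{l:survive}
Let $\sigma$ be continuous, with $\sigma(t)-\sigma(-t)=2\eta t$ for some $\eta>0$. There is $c_0>0$, depending only on $\eta,C_W,L$, with the following property. If $S>0$ and $\PP(|\mu(\sigma(z_1^{(1)}))|\ge S)\ge p_0$, then for $u=c_0S/\sqrt{n_1}$,
\[
\E\big(|\mu(z_1^{(L+1)})|-u\big)_+\ge c_0\,u\min\{1,n_1p_0\}.
\]
\end{lemma}

\begin{proof}
Let $v_\ell$ be the variance of $\mu(z_1^{(\ell+1)})$ given $\mF^{(\ell)}$. Then
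\[
v_\ell\ge\frac{C_W}{n_\ell}\sum_j\mu(\sigma(z_j^{(\ell)}))^2.
\]
The first-layer neurons are independent. So $v_1\ge C_WS^2/n_1$ with probability at least $1-(1-p_0)^{n_1}\ge\frac12\min\{1,n_1p_0\}$.

Now let $2\le\ell\le L$ and condition on $\mF^{(\ell-1)}$. The field $Z=z_j^{(\ell)}$ has the same law as $-Z$, and $|\mu(Z)|\ge\frac12\sqrt{v_{\ell-1}}$ with probability at least $\frac12$. Since
\[
\mu(\sigma(Z))-\mu(\sigma(-Z))=2\eta\,\mu(Z),
\]
we get $|\mu(\sigma(Z))|\ge\frac\eta2\sqrt{v_{\ell-1}}$ with probability at least $\frac14$. The fraction of indices $j$ for which this happens has mean at least $\frac14$, so it is at least $\frac18$ with probability at least $\frac18$. In that case $v_\ell\ge C_W\eta^2v_{\ell-1}/32$.

Finally, $|\mu(z_1^{(L+1)})|\ge\frac12\sqrt{v_L}$ with conditional probability at least $\frac12$. For $c_0$ small enough, we conclude that $|\mu(z_1^{(L+1)})|\ge2u$ with probability at least $c_0\min\{1,n_1p_0\}$.
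\end{proof}

We will contrast this with the Gaussian case. If $Y\sim\mathcal N(0,v)$ and $u^2\ge\lambda v$ with $\lambda\ge1$, then integrating $\PP(|Y|>s)\le e^{-s^2/(2v)}$ over $s>u$ gives
\begin{equation}\label{e:gauss}
\E(|Y|-u)_+\le u\,e^{-\lambda/2}.
\end{equation}

\section{Proof of the main results}\label{s:pf}

\subsection{Proof of Theorem \ref{t:upper}}\label{s:pfupper}

\emph{Point {\bf(1)}.} Fix $0<a<\gamma$ and $\delta\in(0,1)$. By Lemma \ref{l:mom}, Lemma \ref{l:layer} applies at every layer. Since $q\le r-1$, the functions $\sigma,\dots,\sigma^{(q)}$ have polynomially growing local Lipschitz constants. The chain rule therefore gives
\[
|\sigma(Z)-\sigma(G)|_q\le Y\,|Z-G|_q,\qquad Y:=C(1+|Z|_q+|G|_q)^C.
\]
By H\"older's inequality and Lemma \ref{l:mom},
\begin{equation}\label{e:nem}
\E\|\sigma(Z)-\sigma(G)\|_{H^q}^2\le\Big(\E\int_\U|Z-G|_q^2\Big)^{1-\delta}\Big(\E\int_\U|Z-G|_q^2\,Y^{2/\delta}\Big)^\delta\le Ce_{\ell-1}^{1-\delta}.
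\end{equation}
Thus $e_\ell\le Ce_{\ell-1}^{1-\delta}+Cn^{-2a}$, and so $e_L\le Cn^{-2a(1-\delta)^{L-1}}$. Taking $a$ close to $\gamma$ and $\delta$ close to $0$, we obtain
\begin{equation}\label{e:eL}
e_L\le Cn^{-2\gamma+\eps}.
\end{equation}
The claim follows from \eqref{e:We}.

\emph{Point {\bf(2)}.} Let $q=k+1+\lfloor n_0/2\rfloor$. Then $H^q$ embeds continuously in $C^k(\bar\U)$, and $r-q\ge\lceil n_0/2\rceil$. So Point {\bf(1)} applies with $\gamma=\frac12$.

\emph{Point {\bf(3)}.} Let $\Sigma$ and $K$ be the direct sums of $n_{L+1}$ copies of $\Sigma^{(L)}$ and of $K^{(L+1)}$. Put $D=\sqrt\Sigma-\sqrt K$. Realize $\Gamma=\sqrt K\xi$ and $z=\Gamma+D\xi$, with $\xi$ independent of $D$. For a test function $g$ as in the definition of $d_2$, Taylor's formula gives
\[
\big|\E g(z)-\E g(\Gamma)-\E\ip{\nabla g(\Gamma)}{D\xi}\big|\le\tfrac12\E\|D\|_{HS}^2.
\]
The operator $M=\E\nabla^2g(\Gamma)$ is symmetric, with $\|M\|_{HS}\le1$. Gaussian integration by parts in $\xi$, and the identity $\sqrt KD+D\sqrt K=\Sigma-K-D^2$, yield
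\[
\E\ip{\nabla g(\Gamma)}{D\xi}=\E\Tr(M\sqrt KD)=\tfrac12\Tr\big(M(\E\Sigma-K-\E D^2)\big).
\]
Hence
\[
d_2(z,\Gamma)\le\tfrac12\|\E\Sigma-K\|_{HS}+n_{L+1}e_L.
\]
We conclude by Lemma \ref{l:bias} and by \eqref{e:eL} with $\gamma=\frac12$.\qed

\subsection{Proof of Theorem \ref{t:lower}}\label{s:pflower}

\emph{Point {\bf(1)}.} The non-linearity will be a linear function plus a sparse sequence of narrow bumps. The width will be chosen so that a given bump is only rarely reached by any neuron.

\emph{Step 1: construction.} Let $x_*$ be a point of $\bar\U$ of largest norm. By rotation invariance, we may assume that it lies on the positive first coordinate axis. Put
\[
\kappa=K^{(1)}(x_*,x_*),\quad\eta=\frac{|x_*|}{2\sqrt{n_0\kappa}},\quad s=(12L+7)(n_0+2),\quad p=4s+7+2A.
\]
Fix a Gevrey cutoff $\zeta:\R\to[0,1]$, supported in $[-3,3]$ and equal to $1$ on $[-2,2]$, with $|\zeta^{(j)}|\le C^jj^{2j}$ for all $j\ge1$. To a large number $T$ we associate
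\[
m=\lceil T^3\rceil,\qquad h=T^{-12L-1},\qquad\delta=T^{-12L-7},\qquad b_T(t)=T^p\zeta\Big(\frac{|t|-T}\delta\Big).
\]
Note that $\delta^{n_0+2}=T^{-s}$. For a sequence with $T_{k+1}\ge2T_k$, define
\[
\sigma(t)=\eta t+\sum_{k\ge1}b_{T_k}(t).
\]
The bumps have disjoint supports, and each derivative of $b_T$ is bounded by a constant times a power of $T$. So $\sigma$ is smooth. Also $\sigma(t)-\sigma(-t)=2\eta t$.

The tail $\beta_k=\sum_{i\ge k}b_{T_i}$ satisfies $|\beta_k(t)|\le(|t|+1)^p1_{\{|t|\ge T_k-1/T_k\}}$. Hence, for every centered Gaussian $Y$ with variance at most $\kappa$,
\begin{equation}\label{e:tail}
\|\beta_k(Y)\|_2\le C_{p,\kappa}T_k^pe^{-T_k^2/(4\kappa)}.
\end{equation}
If $T_1$ is large, this gives $\|\sigma(Y)\|_2\le|x_*|/\sqrt{n_0}$. By induction, $K^{(\ell)}(x,x)\le\kappa$ for all $\ell$ and all $x\in\U$.

We now fix $k$, write $T=T_k$, and prove the desired inequality for
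\[
n=\big\lceil T^{-2s-6}e^{T^2/(2\kappa)}\big\rceil,
\]
provided $T$ is large. In Steps 2--5, the constants and the meaning of ``large'' may depend on $T_1,\dots,T_{k-1}$, but not on $T_k,T_{k+1},\dots$. The sequence can therefore be chosen recursively.

\emph{Step 2: the test function.} Let $x_T=(1-T^{-2})x_*$. The box $B=x_T+[-h,0]\times[0,h]^{n_0-1}$ lies in $\U$. With $P_m$ the Legendre polynomial of degree $m$, normalized by $P_m(1)=1$, set
\[
\psi(x)=1_B(x)\,P_m\big(1+2(x-x_T)_1/h\big).
\]
On $[-1,1]$ one has $|P_m|\le1$ and $|P_m'|\le m^2$. So $\psi$ has norm at most $1$ in $L^1(\U)$ and in $L^2(\U)$, and
\begin{equation}\label{e:half}
\psi(x)\ge\tfrac12\quad\text{if }x\in B\text{ and }|(x-x_T)_1|\le h/(4m^2).
\end{equation}
Moreover, $\psi$ is orthogonal to functions that are polynomials of degree less than $m$ in the first coordinate.

\emph{Step 3: the Gaussian limit.} Let $\sigma_0=\sigma-\beta_k$. It satisfies $|\sigma_0^{(j)}|\le C^jj^{2j}$ for all $j\ge1$. Let $\Gamma_0^{(\ell)}$ and $K_0^{(\ell)}$ be its limiting fields and kernels. We claim that
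\[
\sup_{x\in\U}\|\partial_1^j\Gamma_0^{(\ell)}(x)\|_2\le C^jj^{4(\ell-1)j}\qquad(j\ge1),
\]
with $C$ independent of $j$. This is clear for $\ell=1$. For the inductive step, note that $\|\partial_1^j\Gamma_0^{(\ell+1)}(x)\|_2=\sqrt{C_W}\|\partial_1^j\sigma_0(\Gamma_0^{(\ell)})(x)\|_2$. Fa\`a di Bruno's formula writes the last derivative as a sum over the at most $j^j$ partitions of $\{1,\dots,j\}$. In each term, the derivative of $\sigma_0$ is at most $C^jj^{2j}$. It multiplies at most $j$ Gaussian factors, whose product has $L^2$ norm at most $(2j)^{j/2}C^jj^{4(\ell-1)j}$ by H\"older's inequality. This proves the claim.

Taylor's formula of order $m$ in the first coordinate now gives
\[
\|\ip{\Gamma_0^{(L+1)}}\psi\|_2\le(Chm^{4L})^m\le e^{-T^3}.
\]
Next let $\rho_\ell=\rho(K^{(\ell)},K_0^{(\ell)})$, computed in $L^2(\U)$, and couple $\Gamma^{(\ell)}$ with $\Gamma_0^{(\ell)}$ as in \eqref{e:couple}. We have $|\sigma(t)-\sigma_0(t')|\le C|t-t'|+|\beta_k(t)|$. So \eqref{e:r3} and \eqref{e:tail} give $\rho_{\ell+1}\le C\rho_\ell+CT^pe^{-T^2/(4\kappa)}$, with $\rho_1=0$. Therefore
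\begin{equation}\label{e:sd}
\|\ip{\Gamma^{(L+1)}}\psi\|_2\le e^{-T^3}+\rho_{L+1}\le T^{p+1}e^{-T^2/(4\kappa)}.
\end{equation}

\emph{Step 4: a rare neuron.} Let $Z=z_1^{(1)}$ and $\kappa_T=K^{(1)}(x_T,x_T)=\kappa+O(T^{-2})$. Consider the deterministic function
\[
Z_0(x)=\frac T{\kappa_T}K^{(1)}(x,x_T)=T+\gamma_TT\,(x-x_T)_1,
\]
where $\gamma_T=C_W|x_T|/(n_0\kappa_T)$ tends to a positive limit. Its squared Cameron--Martin norm for $Z$ is $T^2/\kappa_T=T^2/\kappa+O(1)$. The Cameron--Martin formula and Jensen's inequality give
\[
\PP\big(\sup_\U|Z-Z_0|\le\delta\big)\ge e^{-T^2/(2\kappa_T)}\,\PP\big(\sup_\U|Z|\le\delta\big)\ge c\,\delta^{n_0+1}e^{-T^2/(2\kappa)}.
\]
This is at least $p_0:=T^{-s}e^{-T^2/(2\kappa)}$.

Suppose the event occurs, and let $x\in B$. Then $|Z(x)-T|\le1$, so $\sigma(Z(x))=\eta Z(x)+b_T(Z(x))$. If $b_T(Z(x))\ne0$, then
\[
|(x-x_T)_1|\le\frac{4\delta}{\gamma_TT}\le\frac h{4m^2},
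\]
so $\psi(x)\ge\frac12$ by \eqref{e:half}. If $|(x-x_T)_1|\le\delta/(\gamma_TT)$, then $b_T(Z(x))=T^p$. It follows that
\[
\ip{\sigma(Z)}\psi\ge\frac{T^ph^{n_0-1}\delta}{2\gamma_TT}-\eta(T+1)h^{n_0}\ge T^{p-s}=:S.
\]

\emph{Step 5: conclusion.} Apply Lemma \ref{l:survive} with $d\mu=\psi\,dx$. Our choice of $n$ gives
\[
u=c_0S/\sqrt n\ge cT^{p+3}e^{-T^2/(4\kappa)},\qquad np_0\ge T^{-3s-6}.
\]
By \eqref{e:sd}, the bound \eqref{e:gauss} applies to $\ip{\Gamma^{(L+1)}}\psi$ with $\lambda=T^2$. The map $f\mapsto(|\ip{f_1}\psi|-u)_+$ is $1$-Lipschitz on $L^2(\U;\R^{n_{L+1}})$. Hence
\[
\W_{1;0}(z,\Gamma)\ge u\big(c_0T^{-3s-6}-e^{-T^2/2}\big)\ge\frac{c\,T^{p-4s-6}}{\sqrt n}=\frac{c\,T^{2A+1}}{\sqrt n}.
\]
Since $\log n\le T^2/(2\kappa)$, this exceeds $(\log n)^An^{-1/2}$ for large $T$.

\medskip
\emph{Point {\bf(2)}.} Inner products are now those of $H^q$. Let $\varphi=\sigma(\Gamma^{(L)})$. For $x\ne0$, induction shows that $\Gamma^{(L)}(x)$ has positive variance, so $\varphi(x)^2$ is not almost surely constant. Thus $\varphi\otimes\varphi$ is not deterministic, and $\Var(\ip\varphi\psi^2)>0$ for some $\psi\in H^q$. Put
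\[
V=\ip\psi{\Sigma^{(L)}\psi},\qquad v=\ip\psi{K^{(L+1)}\psi},\qquad Y_j=\ip{\sigma(z_j^{(L)})}\psi^2.
\]
The $Y_j$ are i.i.d.\ given $\mF^{(L-1)}$, so
\[
\E(V-v)^2\ge\E\Var(V\mid\mF^{(L-1)})=\frac{C_W^2}{2n}\E(Y_1-Y_2)^2.
\]
The coupling in the proof of Lemma \ref{l:layer}, together with \eqref{e:nem} and Lemma \ref{l:mom}, shows that $\E(Y_1-Y_2)^2\to2\Var(\ip\varphi\psi^2)$. Also $\E(V-v)^4\le Cn^{-2}$ by Lemma \ref{l:bias}. The Paley--Zygmund inequality then gives $\PP(|V-v|\ge cn^{-1/2})\ge c$ for large $n$.

The function $g(f)=\cos(\sqrt2\ip{f_1}\psi)-2e^{-v/2}\cos\ip{f_1}\psi$ has a Hessian with bounded Hilbert--Schmidt norm. By conditional Gaussianity,
\[
\E g(z)-\E g(\Gamma)=\E\big(e^{-V/2}-e^{-v/2}\big)^2\ge cn^{-1}.
\]
This proves the claim.\qed

\subsection{Proof of Theorem \ref{t:relu}}\label{s:pfrelu}

\emph{Upper bounds.} Take $a=3/(2d)$ if $d\ge4$, and any $a\in(0,\frac12)$ if $d\le3$. Since $\sigma$ is $1$-Lipschitz, Lemmas \ref{l:relu} and \ref{l:layer} with $q=0$ give $e_\ell\le4C_We_{\ell-1}+Cn^{-2a}$. Thus $e_L\le Cn^{-2a}$, and we conclude by \eqref{e:We}.

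\emph{Lower bound.} Choose an admissible cube $Q\subset\U$ such that, in every coupling,
\begin{equation}\label{e:restrict}
\|z_1-\Gamma_1\|_{L^2(Q)}\le C\|z-\Gamma\|_{L^2(\U)}\qquad\text{almost surely.}
\end{equation}
If $C_b>0$, any cube in $\U$ will do. If $C_b=0$, take a small cube centered at some $x_0\in\U\setminus\{0\}$ and orthogonal to $x_0$. Its dilates by factors close to $1$ lie in $\U$, so \eqref{e:restrict} follows from homogeneity. We work in the coordinates $Q=[-1,1]^d$.

\emph{Step 1: ridge test functions.} Let $\chi:\R^d\to[0,1]$ be infinitely differentiable, compactly supported in the interior of $Q$, and equal to $1$ for $|y|\le\frac12$. Let $g$ be a real even Schwartz function with $g(0)=1$, whose Fourier transform is supported in $\{1\le|s|\le2\}$. For a real number $N\ge1$ and $(\theta,t)\in\mathbb S^{d-1}\times\R$, define
\[
Rf(\theta,t)=\int f(y)\chi(y)\,g''\big(N(\theta\cdot y-t)\big)\,dy.
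\]
The Fourier transform of $Rf(\theta,\cdot)$ is $s\mapsto N^{-1}\widehat{g''}(s/N)\,\widehat{\chi f}(s\theta)$. Plancherel's theorem and polar coordinates give
\begin{equation}\label{e:frame}
\iint|Rf|^2\,dt\,d\theta\le CN^{-d-1}\int_{N\le|\xi|\le2N}|\widehat{\chi f}(\xi)|^2\,d\xi\le CN^{-d-1}\|f\|_{L^2(Q)}^2.
\end{equation}

\emph{Step 2: the Gaussian limit.} Let $F=\chi\Gamma_1$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. By Lemma \ref{l:holder},
\[
\sum_{j=1}^d\E\|\nabla F(\cdot+\mathbf e_j/N)-\nabla F\|_{L^2(\R^d)}^2\le C/N.
\]
For $N\le|\xi|\le2N$ we have $|\xi|^2\sum_j|e^{i\xi_j/N}-1|^2\ge cN^2$. Hence $\E\int_{N\le|\xi|\le2N}|\widehat F|^2\le CN^{-3}$. By \eqref{e:frame} and Markov's inequality, there is a deterministic set $\Theta\subset\mathbb S^{d-1}\times[-\frac14,\frac14]$, of at least half the total measure, on which
\begin{equation}\label{e:varR}
\Var\big(R\Gamma_1(\theta,t)\big)\le CN^{-d-4}.
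\end{equation}

\emph{Step 3: an aligned neuron.} Fix $(\theta,t)\in\Theta$. Write a first-layer neuron as $w\cdot y+b=|w|(\theta'\cdot y-t')$, and let $f(y)=\sigma(w\cdot y+b)$. For a small constant $c_1$, consider the event
\[
1\le|w|\le2,\qquad|\theta-\theta'|+|t-t'|\le c_1/N.
\]
The vector $(w,b)$ has a positive continuous density on $\R^{d+1}$, so this event has probability at least $p_0=cN^{-d}$.

The distributional Laplacian of $f$ is $(1-\nu)|w|$ times the surface measure $\mathcal H^{d-1}$ on $\{\theta'\cdot y=t'\}$. Put $g_N(y)=g(N(\theta\cdot y-t))$, so that $Rf(\theta,t)=N^{-2}\int f\chi\,\Delta g_N$. Two integrations by parts give
\[
N^2Rf(\theta,t)=(1-\nu)|w|\int_{\{\theta'\cdot y=t'\}}\chi g_N\,d\mathcal H^{d-1}+\int(2\nabla\chi\cdot\nabla f+f\Delta\chi)\,g_N\,dy.
\]
On the event above, the second integral is $O(1/N)$ because $g$ is integrable. In the first integral, $|N(\theta\cdot y-t)|\le c_1\sqrt d$ on the support of $\chi$. If $c_1$ is small, then $g_N\ge\frac12$ there and $|t'|\le\frac13$, so the first term is bounded below by a positive constant. Thus $Rf(\theta,t)\ge S:=cN^{-2}$ once $N$ exceeds a constant.

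\emph{Step 4: conclusion.} Set $N=(Mn_1)^{1/d}$, where $M$ is large. The constants in the next two displays do not depend on $M$. Since $\sigma(t)-\sigma(-t)=(1+\nu)t$, Lemma \ref{l:survive} applies to $\mu(f)=Rf(\theta,t)$, with
\[
u=c_0S/\sqrt{n_1}=c\sqrt M\,N^{-2-d/2},\qquad n_1p_0=c/M.
\]
Together with \eqref{e:varR} and \eqref{e:gauss}, it shows that in every coupling, and for all $(\theta,t)\in\Theta$,
\[
\E|R(z_1-\Gamma_1)(\theta,t)|\ge\E(|Rz_1(\theta,t)|-u)_+-\E(|R\Gamma_1(\theta,t)|-u)_+\ge u\Big(\frac cM-e^{-cM}\Big).
\]
Fix $M$ so large that the bracket is positive. We integrate over $\Theta$ and use Cauchy--Schwarz, \eqref{e:frame} and \eqref{e:restrict}:
\[
cN^{-2-d/2}\le\E\int_\Theta|R(z_1-\Gamma_1)|\le CN^{-(d+1)/2}\,\E\|z-\Gamma\|_{L^2(\U)}.
\]
Therefore $\W_{1;0}(z,\Gamma)\ge cN^{-3/2}\ge c\,n_1^{-3/(2d)}$.\qed

\end{document}
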